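\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{dsfont}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\est}{Est}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\exn}{\mathrm{EX}^{\mathrm{noisy}}}
\newcommand{\exe}{\mathrm{EX}^{\eta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mean}{\mathbf{m}}
\newcommand{\cA}{\mathcal{A}}
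\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Dx}{\mathcal{D}_{\mathbf{x}}}

\title{Robust Learning via SQs without Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Anagnostides, Gouleakis and Marashian proved that a concept class learnable from correlational statistical queries can be learned to error $\opt+\epsilon$ under any label noise of polynomially bounded magnitude. They proved the same for general statistical queries, provided that each example reveals its flipping probability. We derive both theorems from one short argument. The earlier proofs reweight the marginal distribution by $1-2\eta(\bx)$, where $\eta$ is the noise function, and normalize it; most of their work goes into dividing by an unknown and possibly tiny constant. We place the missing probability mass on a single known point instead. Every query then becomes a bounded expectation plus an additive correction, and one application of Hoeffding's inequality completes the proof. The magnitude of the noise disappears from both the assumptions and the bounds. We also give a direct proof of their corollary for linear threshold functions under spherically symmetric noise.
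\end{abstract}

\section{Introduction}

Training labels are often wrong, and how well a learner can cope depends on how the mistakes arise. A general remedy is known when all labels are flipped with the same probability, as in the random classification noise (RCN) model of \citet{AL88}. Namely, \citet{Kearns98} showed that an algorithm which sees its data only through approximate expectations, or \emph{statistical queries} (SQs), can be simulated on the corrupted examples. This paper concerns the extension of that principle to noise whose rate varies with the instance.

\begin{definition}[Noisy Oracles]
\label{def:oracles}
Fix a target $f:\cX\to\{\pm1\}$, a distribution $\Dx$ on $\cX\subseteq\mathbb{R}^d$, and a noise function $\eta:\cX\to[0,\frac12]$, all hidden from the learner. Let $\cD$ be the law of $(\bx,y)$, where $\bx\sim\Dx$ and $y$ is obtained by negating $f(\bx)$ with probability $\eta(\bx)$. Each call to the \emph{noisy oracle} $\exn$ produces an independent pair $(\bx,y)\sim\cD$. The \emph{extended noisy oracle} $\exe$ also reports the number $\eta(\bx)$.
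\end{definition}

The familiar noise models keep $\eta$ away from $\frac12$ in some sense. Massart noise \citep{MN06} does so uniformly, whereas Tsybakov noise \citep{Tsybakov04} requires that $\pr[\eta(\bx)\ge\frac12-t]$ decay as a power of $t$. \citet{AGM21} treat both through a bound on the \emph{magnitude}
\[
\mathcal{M}=1/Z,\qquad\text{where } Z=\E_{\Dx}[1-2\eta(\bx)].
\]
Given a bound $\mathcal{M}\le C$, they obtain excess error $\epsilon$ with probability $1-\delta$ in time $\poly(d,1/\epsilon,1/\delta,C)$ in two settings. The first is that of classes learnable from \emph{correlational} statistical queries (CSQs), with access to $\exn$ (their Theorems 1.3 and 4.3). The second is that of arbitrary SQ learnable classes, with access to $\exe$ (their Theorems 1.4 and 5.5).\footnote{Numbers refer to the arXiv version of that paper.} Our purpose is to give a simpler proof of these guarantees.

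\subsection{Related Work}

The closest earlier arguments are those of \citet[Theorem 7.4]{CKMY20} and \citet{AGM21}. Chen et al.\ noticed that correlations with the noisy label are $Z$ times the noiseless correlations under the tilted distribution $(1-2\eta)\Dx/Z$. They simulate a CSQ learner on this distribution under Massart noise, trying a grid of values for $Z$ and keeping the best hypothesis. Since CSQ learnability is equivalent to evolvability \citep{Feldman08}, their result covers all distribution-independently evolvable classes. Anagnostides et al.\ analyze the same algorithm in terms of the magnitude. For the extended oracle they give a second algorithm, which splits each query into a correlational and a target-independent part, following \citet{BF02}, and simulates each part by a quotient of two empirical averages. We know of no later simplification of these proofs.

Subsequent work has clarified what lies beyond such reductions. \citet{DK20} and \citet{NT22} strengthened the SQ lower bound of Chen et al.\ for halfspaces with Massart noise. \citet{DKKTZ21} allow flipping probabilities equal to $\frac12$, as we do, and give a quasi-polynomial algorithm for halfspaces under the Gaussian distribution. For a recent survey of label noise, see \citet{Diochnos26}.

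Several of our ingredients are borrowed. The weight $1-2\eta$ and the search over one unknown scalar come from \citet{CKMY20}, and guessing the noise rate and then validating already appears in \citet{Kearns98}. Our corrected query \eqref{eq:corrected} is the numerator of the unbiased loss estimator of \citet{NDRT13}. Putting spare probability mass on one point is a standard device in sample complexity lower bounds \citep{EHKV89}. The algorithm of Section~\ref{sec:sphere} is the averaging algorithm of \citet{Servedio99}. What is new, to our knowledge, is the use of a point mass in place of the normalization, and the common proof that results.

\subsection{Our Contributions}

We prove the following statement, which contains both main theorems of \citet{AGM21}.

\begin{theorem}[Informal]
\label{thm:informal}
Under an arbitrary noise function $\eta:\cX\to[0,\frac12]$, error $\opt+\epsilon$ can be attained in polynomial time, with high probability,
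\begin{itemize}
\item[(a)] for every CSQ learnable class, using examples from $\exn$;
\item[(b)] for every SQ learnable class, using examples from $\exe$.
\end{itemize}
Here $\opt$ is the smallest error of any classifier, and the polynomial does not depend on $\eta$.
\end{theorem}

The precise version is Theorem~\ref{thm:main}. The idea is that the measure $(1-2\eta)\Dx$ is already the right object. Its integrals can be estimated from noisy examples, and the mass it gives to the mistakes of a hypothesis is exactly the excess error. Its only defect is that its total mass may be less than $1$. A distribution-independent learner must succeed wherever the remaining mass is placed, so we place it on a known point $\bx_0$, where we can evaluate every query ourselves.

This removes the main technical steps of the earlier proofs.
\begin{itemize}
\item \emph{No estimate is divided by $Z$.} Thus there is no perturbation bound for $1/Z$ and no analysis of quotients of estimates, which make up the proofs of Lemmas 5.3 and 5.4 and much of the proof of Theorem 4.3 in \citet{AGM21}.
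\item \emph{No lower bound on $Z$ is needed.} In particular, Tsybakov noise is covered without computing its magnitude (their Lemma 3.2).
\item \emph{Queries are not decomposed.} One identity and one algorithm serve both oracles, and part (a) is just the case in which $\eta$ cancels from a formula.
\end{itemize}
We keep the search over a grid and the final validation step. The bounds improve as well. For a CSQ learner that asks $q$ queries of tolerance $\tau$, the earlier simulation uses $\widetilde{O}(C^4q/\tau^3+C^2/(\tau\epsilon^2))$ examples, and ours uses $\widetilde{O}(q/\tau^3+1/(\tau\epsilon^2))$.\footnote{The magnitude assumption can also be removed from the earlier theorems after the fact. If $\mathcal{M}>1/\epsilon$, then every hypothesis has excess error below $\epsilon$ by \eqref{eq:excess}, so one may run the earlier algorithms with $C=1/\epsilon$. This route needs all of the earlier analysis and pays the factor $C^4=\epsilon^{-4}$.}

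Anagnostides et al.\ also obtain a distribution-specific corollary (their Theorem 4.4), for linear threshold functions with spherically symmetric marginal and spherically symmetric Tsybakov noise. It relies on an evolutionary algorithm of \citet{KVV10}. Theorem~\ref{thm:sphere} recovers it without that algorithm and without the Tsybakov condition.

\section{Preliminaries}

A hypothesis is an efficiently computable function $h:\cX\to\{\pm1\}$, and its error is $\err_{\cD}(h)=\pr_{\cD}[h(\bx)\ne y]$. All functions are assumed measurable. We write $\opt=\E_{\Dx}[\eta(\bx)]$. Given $\bx$, the event $h(\bx)\ne y$ has probability $\eta(\bx)$ if $h(\bx)=f(\bx)$, and $1-\eta(\bx)$ otherwise. Hence
\begin{equation}
\label{eq:excess}
\err_{\cD}(h)-\opt=\E_{\Dx}\big[(1-2\eta(\bx))\,\mathds{1}\{h(\bx)\ne f(\bx)\}\big].
\end{equation}
In particular $\opt$ is the least possible error, and $f$ attains it.

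\subsection{Statistical Query Learning}

\begin{definition}[Queries; \citealp{Kearns98,BF02}]
A \emph{statistical query} is a function $\psi:\cX\times\{\pm1\}\to[-1,1]$. For a target $f$ and a distribution $\cP$ on $\cX$, an answer is \emph{valid with tolerance $\tau$} if it lies within $\tau$ of $\E_{\cP}[\psi(\bx,f(\bx))]$. The query is \emph{correlational} if $\psi(\bx,y)=y\,\phi(\bx)$ for some $\phi:\cX\to[-1,1]$.
\end{definition}

\begin{definition}[Learnability]
An algorithm $\cA$ \emph{learns a class $\cC$ to error $\epsilon$ with $q\ge1$ queries of tolerance $\tau\in(0,1]$} if the following holds for every $f\in\cC$ and every distribution $\cP$ on $\cX$. The algorithm asks at most $q$ adaptively chosen queries, and whenever all answers are valid, its output $h$ satisfies $\pr_{\cP}[h(\bx)\ne f(\bx)]\le\epsilon$. The class is \emph{SQ learnable} if this is possible for every $\epsilon>0$ with $q$, $1/\tau$, the running time, and the time to evaluate the queries and $h$ all at most $\poly(d,1/\epsilon)$. It is \emph{CSQ learnable} if correlational queries suffice.
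\end{definition}

As usual, we let $\cA$ respect these resource bounds even when it receives invalid answers: any computation that violates them is stopped and returns a default value.\footnote{If $\cA$ is randomized and fails with probability $\delta'$ on valid answers, then $\delta'$ is added to the failure probability in Theorem~\ref{thm:main}.}

\subsection{Useful Tools}

The main theorem uses a single outside result.

\begin{theorem}[\citealp{Hoeffding63}]
\label{thm:hoeffding}
The average of $n$ independent copies of a $[-1,1]$-valued random variable differs from its expectation by more than $\gamma>0$ with probability at most $2\exp(-n\gamma^2/2)$.
\end{theorem}

\section{The Padded Distribution}

This section describes the noiseless problem on which we run the learner.

\begin{definition}
Fix a point $\bx_0\in\cX$. The \emph{padded distribution} $\cP$ is sampled by drawing $\bx\sim\Dx$ and then, with probability $2\eta(\bx)$, replacing it by $\bx_0$.
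\end{definition}

The replacement has overall probability $2\,\opt$, so every bounded $g:\cX\to\mathbb{R}$ satisfies
\begin{equation}
\label{eq:padded}
\E_{\cP}[g(\bx)]=\E_{\Dx}[(1-2\eta(\bx))\,g(\bx)]+2\,\opt\cdot g(\bx_0).
\end{equation}
To a query $\psi$ we associate the \emph{corrected query}
\begin{equation}
\label{eq:corrected}
\widetilde\psi(\bx,y)=(1-\eta(\bx))\,\psi(\bx,y)-\eta(\bx)\,\psi(\bx,-y).
\end{equation}
It takes values in $[-1,1]$, and it can be evaluated on an example from $\exe$. If $\psi$ is correlational, then $\psi(\bx,-y)=-\psi(\bx,y)$ and so $\widetilde\psi=\psi$. In that case an example from $\exn$ is enough.

\begin{lemma}
\label{lem:padding}
For every hypothesis $h$ and every query $\psi$,
\begin{align}
\err_{\cD}(h)&\le\opt+\pr_{\cP}[h(\bx)\ne f(\bx)],\label{eq:transfer}\\
\E_{\cP}[\psi(\bx,f(\bx))]&=\E_{\cD}[\widetilde\psi(\bx,y)]+2\,\opt\cdot\psi(\bx_0,f(\bx_0)).\label{eq:simulate}
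\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:transfer}, take $g=\mathds{1}\{h\ne f\}$ in \eqref{eq:padded}, drop the last term, which is nonnegative, and use \eqref{eq:excess}. For \eqref{eq:simulate}, fix $\bx$ and write $\eta=\eta(\bx)$, $a=\psi(\bx,f(\bx))$ and $b=\psi(\bx,-f(\bx))$. Then
\[
\E[\widetilde\psi(\bx,y)\mid\bx]=(1-\eta)\big((1-\eta)a-\eta b\big)+\eta\big((1-\eta)b-\eta a\big)=(1-2\eta)a.
\]
Now take $g(\bx)=\psi(\bx,f(\bx))$ in \eqref{eq:padded}.
\end{proof}

\section{Noise Tolerance for Both Oracles}

The expectation on the right of \eqref{eq:simulate} can be estimated by sampling. What remains unknown is the number $2\,\opt\in[0,1]$ and the sign $f(\bx_0)$. Neither depends on the query, so we try all possibilities on a grid.

\begin{algorithm}[H]
\DontPrintSemicolon
\textbf{Input}: Parameters $\epsilon,\delta\in(0,1)$; an algorithm $\cA$ that learns $\cC$ to error $\epsilon/2$ with $q$ queries of tolerance $\tau$; the oracle $\exe$, or only $\exn$ if all queries are correlational\;
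\textbf{Output}: A hypothesis\;
\BlankLine
Draw one example and let $\bx_0$ be its instance\;
Set $G:=\big(\{0,\tau/2,\tau,3\tau/2,\dots\}\cap[0,1]\big)\times\{\pm1\}$ and $N:=(q+1)|G|$\;
Let $\est(g,\gamma)$ denote the average of $g$ over $\lceil 2\ln(2N/\delta)/\gamma^2\rceil$ fresh examples\;
\For{$(r,s)\in G$}{
Run $\cA$, answering each query $\psi$ with $\est(\widetilde\psi,\tau/2)+r\,\psi(\bx_0,s)$\;
Let $h_{r,s}$ be its output, and give it the score $\est(\mathds{1}\{h_{r,s}(\bx)\ne y\},\epsilon/4)$\;
}
\textbf{return} a hypothesis $h_{r,s}$ of lowest score\;
\caption{\textsc{LearningByPadding}}
\label{alg:padding}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $f\in\cC$, every $\Dx$ and every $\eta:\cX\to[0,\frac12]$, Algorithm~\ref{alg:padding} draws
\[
O\left(\Big(\frac{q}{\tau^3}+\frac{1}{\tau\epsilon^2}\Big)\log\frac{2q}{\tau\delta}\right)
\]
examples, and with probability at least $1-\delta$ its output $h$ satisfies $\err_{\cD}(h)\le\opt+\epsilon$. Consequently, this guarantee is attained with $\poly(d,1/\epsilon,\log(1/\delta))$ examples and time from $\exn$ if $\cC$ is CSQ learnable, and from $\exe$ if $\cC$ is SQ learnable.
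\end{theorem}

\begin{proof}
Condition on $\bx_0$, which fixes $\cP$. The algorithm makes at most $N$ calls $\est(g,\gamma)$, and in each of them the $[-1,1]$-valued function $g$ is determined before the examples are drawn. By Theorem~\ref{thm:hoeffding} and a union bound, with probability at least $1-\delta$ every call returns a value within $\gamma$ of $\E_{\cD}[g]$. Assume that this happens.

Some $(r,s)\in G$ has $|r-2\,\opt|\le\tau/2$ and $s=f(\bx_0)$. By \eqref{eq:simulate}, every answer in that run is within $\tau/2+\tau/2$ of $\E_{\cP}[\psi(\bx,f(\bx))]$, so it is valid for $f$ and $\cP$. Hence $\pr_{\cP}[h_{r,s}(\bx)\ne f(\bx)]\le\epsilon/2$, and \eqref{eq:transfer} gives $\err_{\cD}(h_{r,s})\le\opt+\epsilon/2$. All scores are accurate to within $\epsilon/4$, so a hypothesis of lowest score has error at most $\opt+\epsilon$.

The resource bounds follow because there are $|G|\le6/\tau$ runs, each with at most $q$ estimates of accuracy $\tau/2$ and one of accuracy $\epsilon/4$.
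\end{proof}

\paragraph{Remark} With the extended oracle the grid is unnecessary, since $r=\est(2\eta,\tau/2)$ can be computed from the data. Take $G=\{r\}\times\{\pm1\}$ and $N=2q+3$. The same proof then applies with two runs of $\cA$ and $O((q/\tau^2+1/\epsilon^2)\log(2q/\delta))$ examples.

\section{Spherically Symmetric Noise}
\label{sec:sphere}

We turn to the corollary on linear threshold functions, which is independent of Theorem~\ref{thm:main}. As in \citet{AGM21}, the target is homogeneous: $f(\bx)=\sign\langle\bw,\bx\rangle$ for a unit vector $\bw$, with $\sign(0)=1$. Here no simulation is required, because averaging the examples as in \citet{Servedio99} already succeeds.

\begin{theorem}
\label{thm:sphere}
Suppose that $\Dx$ is spherically symmetric and that $\eta(\bx)\in[0,\frac12]$ depends only on $\|\bx\|$. Draw $n\ge d^2/(\epsilon^2\delta)$ examples from $\exn$ and set $\bv=\frac1n\sum_{i=1}^n y_i\bx_i/\|\bx_i\|$, where a term with $\bx_i=\mathbf{0}$ counts as zero. Then, with probability at least $1-\delta$, the hypothesis $h(\bx)=\sign\langle\bv,\bx\rangle$ satisfies $\err_{\cD}(h)\le\opt+\epsilon$.
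\end{theorem}

\begin{proof}
Write $\bx=\|\bx\|\bu$, with $\bu$ uniform on the unit sphere and independent of $\|\bx\|$. Put
\[
z=\E[(1-2\eta(\bx))\mathds{1}\{\bx\ne\mathbf{0}\}],\qquad c=\E|\langle\bw,\bu\rangle|\ge\E[\langle\bw,\bu\rangle^2]=1/d.
\]
The mean of $\bv$ is $\mean=z\E[f(\bu)\bu]=zc\,\bw$, since the component orthogonal to $\bw$ vanishes by symmetry.

Fix $\bv$ and let $p=\pr_{\bu}[h(\bu)\ne f(\bu)]$. As $h$ and $f$ agree at the origin, \eqref{eq:excess} gives $\err_{\cD}(h)-\opt=zp$. We claim that $\|\bv-\mean\|\ge zcp$. If $\langle\bv,\bw\rangle\le0$, then $\|\bv-\mean\|\ge\langle\mean-\bv,\bw\rangle\ge zc$. Otherwise $\bv$ and $\bw$ form an angle $\theta<\pi/2$. In this case $p=\theta/\pi\le\sin\theta$, while $\mean$ lies at distance $zc\sin\theta$ from the line spanned by $\bv$. This proves the claim, and therefore
\[
\err_{\cD}(h)-\opt\le\|\bv-\mean\|/c\le d\,\|\bv-\mean\|.
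\]
Finally, $\bv$ is an average of $n$ independent vectors of norm at most $1$, so $\E\|\bv-\mean\|^2\le1/n$. By Markov's inequality, $d\,\|\bv-\mean\|>\epsilon$ with probability at most $d^2/(n\epsilon^2)\le\delta$.
\end{proof}

\section{Concluding Remarks}

The magnitude enters the proofs of \citet{AGM21} only because the reweighted marginal is rescaled to have mass one. Completing it with a point mass avoids the rescaling, and reduces both of their main theorems to Lemma~\ref{lem:padding} and a union bound. The learner must accept a distribution with an atom, which is automatic under the distribution-independent hypothesis of those theorems. For a learner that works only on a restricted family of distributions, the normalized reduction of \citet{CKMY20} may still apply when ours does not.

\end{document}
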